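\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\mb}[1]{\bm{#1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ad}{\mathcal{A}_\delta}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\CM}{\mathfrak{C}_M}
\newcommand{\xs}{\mb{x}_\star}
\newcommand{\xh}{\widehat{\mb{x}}}
\newcommand{\xb}{\overline{\mb{x}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert_2}

\title{A Short Proof of the Accuracy of Anchored Regression\\
via Random Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the theorem of Bahmani and Romberg on solving random convex
equations by anchored regression, and give it a simpler proof under the same
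hypotheses and with the same constants. The known argument bounds the uniform
deviation of an empirical process by symmetrization and the Rademacher
contraction principle. We use neither, and we bound no uniform deviation.
The random signs in the definition of the Rademacher complexity split the
equations into two groups, and it is enough to test the complexity on one
direction: the one least constrained by the first group. The only result we
quote is the bounded difference inequality, which the known argument also uses.
\end{abstract}

\section{Introduction}

We consider the recovery of a nonzero vector $\xs\in\R^N$ from the observations
\[
  y_m=f_m(\xs)+\xi_m\,,\qquad m=1,2,\dotsc,M\,,
\]
where $f_1,\dotsc,f_M$ are i.i.d.\ copies of a random differentiable convex
function $f:\R^N\to\R$. Nothing is assumed about the noise terms $\xi_m$.
Bahmani and Romberg \cite{BR} introduced a convex program for this problem.
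Their main theorem, restated as Theorem~\ref{thm:main} below, bounds its error
once $M$ exceeds a threshold given by a Rademacher complexity and a small-ball
probability. The theorem is theirs; our contribution is the proof in
Section~\ref{sec:proof}.

\subsection{Anchored regression}

Write $\xb=\xs/\nm{\xs}$ and $(s)_+=\max\{s,0\}$. Fix $\delta\in(0,1]$, a
tolerance $\varepsilon\ge0$, and a convex regularizer $\Omega$. An
\emph{anchor} is a vector $\mb a_0$, possibly depending on the observations,
such that
\begin{equation}\label{eq:anchor}
  \nm{\mb a_0}=1\qquad\text{and}\qquad\ip{\mb a_0}{\xb}\ge\delta\,.
\end{equation}
With $R_M^+(\mb x)=\frac1M\sum_{m=1}^M(f_m(\mb x)-y_m)_+$, \emph{anchored
regression} is the program
\begin{equation}\label{eq:program}
\begin{aligned}
  \operatorname*{maximize}_{\mb x\in\R^N}\quad
     &\ip{\mb a_0}{\mb x}-\Omega(\mb x)\\
  \text{subject to}\quad &R_M^+(\mb x)\le R_M^+(\xs)+\varepsilon\,.
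\end{aligned}
\end{equation}

\subsection{Advantages of random splitting}

Moving away from $\xs$ in a unit direction $\mb u$ increases $f_m$ at a rate of
at least $\ip{\nabla f_m(\xs)}{\mb u}$. Call this rate, clipped to an interval
$[0,\tau]$, the \emph{cost} of $\mb u$ in the $m$th equation. The program is
accurate if every possible direction of the error has a large total cost. The
least total cost $L$ has bounded differences, so the difficulty is to bound
$\E L$ from below.

The proof in \cite{BR} bounds the deviation of the total cost from its mean in
all directions at once. It introduces a second, independent sample,
symmetrizes, and then removes the clipping by the contraction principle
\cite[Theorem~4.12]{LT}. That principle is in turn proved by induction over the
$M$ coordinates, with a new process and a new pair of maximizers at each step
(see, e.g., \cite[Theorem~9.7]{BSS}).

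We instead give each equation a random sign, and select the cheapest direction
for the equations with a negative sign. On those equations it costs at most
$\E L/2$ on average. It is independent of the remaining equations, so there it
behaves like a fixed direction. The difference between the two costs is
already a Rademacher sum. Finally, a change of one sign from positive to
negative can only lower the rate of the selected direction in that equation,
so removing the clipping can only raise the mean of this sum. The same
direction serves for all $M$ terms. The centered process, the second sample,
and the induction are thus replaced by the one chain of
inequalities~\eqref{eq:chain}.

\subsection{Related work}

The analysis in \cite{BR} adapts the small-ball method of Koltchinskii and
Mendelson \cite{KM,Men}, as presented by Tropp \cite{Tropp}, and is reused for
low-rank matrices in \cite{LBER}. One can shorten its text by quoting a risk
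bound for Lipschitz losses of the kind in \cite{BM}, but such bounds rest on
the same symmetrization and contraction steps. From \cite{BR} we keep the
reduction to a deterministic cone, the linearization of $f_m$, the clipping
function, and the use of bounded differences.

Other proofs are available for related statements. Hand and Voroninski
\cite{HV} treat real Gaussian phase retrieval by concentration and covering.
Bahmani \cite{Bah} avoids symmetrization and contraction by a PAC-Bayesian
argument for a related estimator. That result needs second moments, and its
sample size depends on $\E\nm{\nabla f(\xs)}^2$ rather than on the Rademacher
complexity of the cone. Neither result gives Theorem~\ref{thm:main}.

Two ingredients of our argument come from learning theory. The comparison of
two halves of a sample underlies the maximum discrepancy \cite{BBL,BM} and the
permutational Rademacher complexity \cite{TZB}, and Syrgkanis \cite{Syr} bounds
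generalization error by counting the empirical minimizers of half-samples. The
fact that adding a point to the sample cannot increase the empirical
minimizer's loss at that point is familiar from the study of stability; see
Mukherjee, Niyogi, Poggio, and Rifkin \cite{MNPR}. We are not aware of earlier
work that combines these ingredients to replace symmetrization and contraction.

\section{Main result}

We first locate the error $\mb h=\xh-\xs$ of a solution $\xh$ of
\eqref{eq:program}. By \eqref{eq:anchor} we have
$\nm{\mb a_0-\delta\xb}^2=1-2\delta\ip{\mb a_0}{\xb}+\delta^2\le1-\delta^2$.
Because $\xs$ is feasible and $\xh$ is optimal, every subgradient
$\mb z\in\partial\Omega(\xs)$ satisfies
\[
  \ip{\mb z}{\mb h}\le\Omega(\xh)-\Omega(\xs)\le\ip{\mb a_0}{\mb h}
  \le\delta\ip{\xb}{\mb h}+\sqrt{1-\delta^2}\,\nm{\mb h}\,.
\]
Therefore, whatever the anchor, the error lies in the deterministic cone
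\begin{equation}\label{eq:cone}
  \Ad=\Bigl\{\mb h:\ \sqrt{1-\delta^2}\,\nm{\mb h}
  +\ip{\delta\xb-\mb z}{\mb h}\ge0
  \ \text{ for all }\mb z\in\partial\Omega(\xs)\Bigr\}.
\end{equation}
Let $\cS$ be the set of unit vectors in $\Ad$. If $\cS$ is empty then
$\xh=\xs$, so we assume that it is not.

Put $\mb g_m=\nabla f_m(\xs)$, and let $\epsilon_1,\dotsc,\epsilon_M$ be
i.i.d.\ uniform signs, independent of the $\mb g_m$. For $\tau>0$, the
Rademacher complexity and the small-ball probability of the cone are
\begin{align}
  \CM(\Ad)&=\E\sup_{\mb u\in\cS}\frac1{\sqrt M}
     \sum_{m=1}^M\epsilon_m\ip{\mb g_m}{\mb u}\,,\label{eq:C}\\
  p_\tau(\Ad)&=\inf_{\mb u\in\cS}
     \P\bigl(\ip{\nabla f(\xs)}{\mb u}\ge\tau\bigr)\,.\label{eq:p}
\end{align}
The average of the supremum in \eqref{eq:C} over the signs is nonnegative, so
$\CM(\Ad)\in[0,\infty]$. Condition \eqref{eq:M} below can hold only if
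$\CM(\Ad)<\infty$ and $p_\tau(\Ad)>0$.

\begin{thm}[{Bahmani and Romberg \cite[Theorem 2.1]{BR}}]\label{thm:main}
Let $\tau,t>0$, and suppose that
\begin{equation}\label{eq:M}
  M\ge4\left(\frac{2\CM(\Ad)+t\tau}{\tau p_\tau(\Ad)}\right)^2.
\end{equation}
Then, outside an event of probability at most $\exp(-2t^2)$, all solutions
$\xh$ of \eqref{eq:program} satisfy
\[
  \nm{\xh-\xs}\le\frac{2}{\tau p_\tau(\Ad)}
  \left(\frac1M\sum_{m=1}^M|\xi_m|+\varepsilon\right).
\]
\end{thm}

The exceptional event in the proof depends only on the gradients $\mb g_m$.
The bound therefore holds simultaneously for all anchors and all noise vectors.

\section{Proof of the main result}\label{sec:proof}

We use the \emph{bounded difference inequality} \cite{McD},
\cite[Theorem~6.2]{BLM}: if $F$ is a measurable function of $M$ independent
random vectors, and changing any one of them changes $F$ by at most $\tau$,
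then for every $t>0$
\begin{equation}\label{eq:BDI}
  \P\bigl(F<\E F-t\tau\sqrt M\,\bigr)\le\exp(-2t^2)\,.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $C=\CM(\Ad)$ and $p=p_\tau(\Ad)$, and define
\[
  \psi(s)=\min\{(s)_+,\tau\}\,,\qquad
  L=\inf_{\mb u\in\cS}\sum_{m=1}^M\psi(\ip{\mb g_m}{\mb u})\,.
\]
Both $\psi(s)$ and $s-\psi(s)$ are nondecreasing in $s$, and
$\E\,\psi(\ip{\mb g_m}{\mb u})\ge\tau p$ for each fixed $\mb u\in\cS$.
We claim that
\begin{equation}\label{eq:mean}
  \E L\ge M\tau p-2\sqrt M\,C\,.
\end{equation}
It suffices to prove this, for the same $C$ and $p$, when the infimum defining
$L$ is over a finite subset of $\cS$. Indeed, along increasing finite subsets
with dense union, the minima lie in $[0,M\tau]$ and decrease to the infimum
over $\cS$.

List the finite subset in a fixed order. Let $I=\{m:\epsilon_m=-1\}$, let
$\mb v$ be the first vector in the list that minimizes
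$\mb u\mapsto\sum_{m\in I}\psi(\ip{\mb g_m}{\mb u})$, and put
$s_m=\ip{\mb g_m}{\mb v}$. Then \eqref{eq:mean} follows from
\begin{equation}\label{eq:chain}
  \sqrt M\,C\ \ge\ \E\sum_{m=1}^M\epsilon_ms_m
  \ \overset{\text{(a)}}{\ge}\ \E\sum_{m=1}^M\epsilon_m\psi(s_m)
  \ \overset{\text{(b)}}{\ge}\ \frac{M\tau p}{2}-\frac{\E L}{2}\,,
\end{equation}
where we average over the signs before the gradients. The first inequality
holds by \eqref{eq:C}, since $\mb v\in\cS$.

For (a), fix the gradients and all signs except $\epsilon_m$, and let
$\mb v^\pm$ be the vector selected when $\epsilon_m=\pm1$. If
$\mb v^-\ne\mb v^+$, then adding the term $\psi(\ip{\mb g_m}{\cdot})$ to the
objective makes $\mb v^-$ overtake $\mb v^+$. As ties are always broken in the
same order, this requires the strict inequality
$\psi(\ip{\mb g_m}{\mb v^-})<\psi(\ip{\mb g_m}{\mb v^+})$. So, whether or not
the two vectors differ, $\ip{\mb g_m}{\mb v^-}\le\ip{\mb g_m}{\mb v^+}$. Hence
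$s_m-\psi(s_m)$ is at least as large for $\epsilon_m=+1$ as for
$\epsilon_m=-1$; that is, $\epsilon_m(s_m-\psi(s_m))$ has a nonnegative average
over $\epsilon_m$. Averaging over the other signs and summing over $m$ gives
(a) for every value of the gradients.

For (b), write the sum as
$\sum_{m\notin I}\psi(s_m)-\sum_{m\in I}\psi(s_m)$. Given the signs, $\mb v$
depends only on $(\mb g_m)_{m\in I}$, so each term with $m\notin I$ has mean at
least $\tau p$ by independence. There are $M/2$ such terms on average, so the
first sum has mean at least $M\tau p/2$. Given the gradients, let $\mb w$ be a
vector of the list that attains $L$. The second sum is at most
$\sum_{m\in I}\psi(\ip{\mb g_m}{\mb w})$, whose average over the signs is
$L/2$. This proves (b), and with it \eqref{eq:mean}.

We return to the infimum over all of $\cS$. Because $0\le\psi\le\tau$, changing
one gradient changes $L$ by at most $\tau$. By \eqref{eq:BDI}, \eqref{eq:mean},
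and \eqref{eq:M}, with probability at least $1-\exp(-2t^2)$ we have
\begin{equation}\label{eq:L}
  L\ge M\tau p-\sqrt M\,(2C+t\tau)\ge\frac{M\tau p}{2}\,.
\end{equation}
Suppose that \eqref{eq:L} holds, and let $\xh$ solve \eqref{eq:program}. The
error $\mb h=\xh-\xs$ lies in the cone $\Ad$, and convexity gives
$\ip{\mb g_m}{\mb h}\le f_m(\xh)-y_m+\xi_m$. Using $\psi(s)\le(s)_+$, then
subadditivity of $(\cdot)_+$, and then feasibility of $\xh$, we obtain
\begin{align*}
  \frac{\tau p}{2}\nm{\mb h}
  &\le\frac1M\sum_{m=1}^M\bigl(\ip{\mb g_m}{\mb h}\bigr)_+
   \le R_M^+(\xh)+\frac1M\sum_{m=1}^M(\xi_m)_+\\
  &\le\frac1M\sum_{m=1}^M(-\xi_m)_++\varepsilon+\frac1M\sum_{m=1}^M(\xi_m)_+
   =\frac1M\sum_{m=1}^M|\xi_m|+\varepsilon\,.\qedhere
\end{align*}
\end{proof}

\end{document}
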